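# The Price of Unknown Dynamics: A Sharp Threshold for Network Recovery from Randomly Perturbed Stationary Points

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many noiseless stationary points are needed to learn a network of in-degree at most $d$ when the interaction function shared by its edges is unknown. We assume bounded degrees and weights, a contracting interaction that increases with the neighbor's state, and independent random inputs with bounded densities at all nodes. If the function has $q$ arguments and is only known to be $s$-smooth, $s\ge1$, then exactly $\lfloor d(1+q/s)\rfloor+1$ stationary points are needed to recover all but a vanishing fraction of the neighborhoods. For opinion dynamics with an unknown non-increasing modulation this number is $2d+1$, whereas $d+1$ suffice under a parametric template. With fewer than $d(1+q/s)$ points, no estimator finds a positive fraction of the edges of a random regular digraph, even if the function is known up to a vanishing error. With more, the sparsest model that fits the data succeeds. If every node has its own unknown smooth function, no bounded number of such experiments suffices.**

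***Index Terms*—network identification, stationary points, lower bounds, metric entropy**

## I. Introduction

A model of a complex system consists of a graph and a law of interaction, and in practice both are uncertain. Wai, Scaglione, Barzel and Leshem [1] proposed to learn them together, by searching a parametric template for the law that explains a few perturbed stationary points with the fewest edges. Their identifiability results call for a number of experiments proportional to the degree, but they assume that the law is known exactly.

This paper determines how far that assumption can be relaxed when the perturbations are random. Two effects compete. A network of $N$ nodes evaluates its interaction function at order $N$ points in every experiment, so a shared function is heavily constrained. However, a smooth function can still be adjusted slightly at each of these points. That freedom acts as measurement noise, although the data are exact. We find where the two effects balance.

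**Notation.** We write $[N]=\{1,\dots,N\}$ and $\log^-t=\max(0,-\log t)$, and $\|A\|_0$ counts non-zero entries. Distances are in the sup norm. The Hölder norm $\|f\|_{C^s}$ adds the sup norms of the derivatives of order below $s$ and the Hölder constants, with exponent $s+1-\lceil s\rceil$, of those of order $\lceil s\rceil-1$. Thus $s=1$ means Lipschitz. All parameters are fixed as $N\to\infty$, and $c,C>0$ denote constants that depend only on them.

### A. Prior Work

The closest work is [1]. Hayden *et al.* [2] give rank conditions for identifying sparse linear networks from few experiments, and Salehkaleybar [3] studies generic identifiability of linear stochastic systems at steady state. Joint inference of a graph and an interaction kernel from trajectories is treated in [4], [5]. The kernel in [4] lies in a finite-dimensional space, and the guarantees concern a growing number of trajectories. Angulo *et al.* [6] study uncertain coupling functions through their linear deformations. They leave open how much ambiguity general nonlinear deformations create. Our results quantify this in the present model.

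Lower bounds for network inference such as [7], [8] rely on randomness in the dynamics or the measurements. Here, given the observed inputs, there is none. Thresholds in blind calibration [9] count finitely many unknown gains, whereas our threshold depends on smoothness.

Several ingredients are classical. A fixed $d$-sparse vector is determined by $d+1$ generic measurements [10]. Counting competing supports is standard in noisy sparse regression [11], where all-or-nothing transitions are also known [12]. Our hard functions are the usual sums of bumps [13], and the positive result uses metric entropy [14].

### B. Contributions and Organization

The main result is a lower bound that holds for every estimator on random regular digraphs. A second construction covers the critical case. We then show that the $\ell_0$ program of [1], run over the whole function class, attains the threshold.

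Section II gives the model and Section III the recovery problem. Section IV states and proves the results, with supporting proofs in the appendices.

## II. The Model

Fix integers $D\ge d\ge2$, numbers $0<a_-<a_+$, and compact intervals $Z\subset I$. Let $\mathcal A_N$ be the set of $N\times N$ matrices with zero diagonal, at most $d$ non-zeros per row, at most $D$ per column, and all non-zeros in $[a_-,a_+]$. The in-neighborhood of node $i$ is $J_i=\{j:A_{ij}\neq0\}$. Under constant inputs $z_i\in Z$, the states obey

$$\dot x_i=-x_i+\sum_jA_{ij}h(x_i,x_j)+z_i. \tag{1}$$

This is the dynamics perturbation model of [1, Eq. (14)] with a shared $h$. We consider the following classes $\mathcal H$ of functions on $I^2$, where $s\ge1$ and $\rho>0$.

**Example 1** (Gene Dynamics). *Class **(a)** consists of $h(x,y)=f(y)$ with $\|f\|_{C^s}\le\rho$. Set $q=1$.*

**Example 2** (Opinion Dynamics). *Class **(b)** consists of $h(x,y)=f(|y-x|)(y-x)$, where $f:[0,|I|]\to[0,1]$ is non-increasing, $f(0)=1$ and $\|f\|_{C^s}\le\rho$. Set $q=1$. The term $z_i-x_i$ in (1) is the pull of stubborn agents. Class **(b′)** drops the norm constraint, as in [1, Example 2]. For it we set $s=q=1$.*

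**Example 3** (General Pairwise Dynamics). *Class **(c)** consists of $h(x,y)=f(x,y)$ with $\|f\|_{C^s}\le\rho$. Set $q=2$.*

Fix $\lambda>0$ and $\kappa<1$. The next assumption is placed on the true function only.

**Assumption 1.** *On $I^2$:*

1. *$h(x,y')-h(x,y)\ge\lambda(y'-y)$ whenever $y'\ge y$;*
2. *$da_+h$ is $\kappa$-Lipschitz;*
3. *$Z+[-da_+\|h\|_\infty,\ da_+\|h\|_\infty]\subseteq I$.*

The stationary equations then define a contraction of $I^N$, so they have a unique solution there. The lower bounds require a class that is not degenerate.

**Assumption 2.** *Some $h_0\in\mathcal H$, given by a function $f_0$, satisfies Assumption 1 with a larger $\lambda$, a smaller $\kappa$, and the interior of $I$ in item 3. Also $\|f_0\|_{C^s}<\rho$, or $f_0$ is Lipschitz in class (b′). In classes (b) and (b′), $f_0'\le-c<0$ almost everywhere.*

For small enough weights and suitable constants, $f_0$ can be a Michaelis–Menten function with $I\subset(0,\infty)$. It can also be the sigmoid modulation of [1] with steepness below $1/|I|$, or the nearly DeGroot modulation $1-ct$.

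### A. Perturbation Model

Experiment $k\in[K]$ applies inputs $z_i^k$ and yields stationary states $x_i^k$. Both are observed exactly. Equivalently, we observe $X=(x_i^k)$ and $Y=(y_i^k)$, where

$$y_i^k:=x_i^k-z_i^k=\sum_{j\in J_i}A_{ij}h(x_i^k,x_j^k). \tag{2}$$

We write $\boldsymbol x_i,\boldsymbol y_i,\boldsymbol z_i\in\mathbb R^K$ for the values at node $i$.

**Assumption 3.** *The vectors $\boldsymbol z_1,\dots,\boldsymbol z_N\in Z^K$ are independent, with densities at most $C_0$. Their laws do not depend on $(A,h)$.*

Independent uniform inputs qualify. So do $K+1$ stubborn agents whose opinion vectors over the $K$ experiments are affinely independent, if each node averages them linearly with known weights drawn uniformly from the simplex.

## III. Joint Recovery without a Template

Replacing the template in [1, Eq. (18)] by $\mathcal H$, and bounding the weights, gives

$$\min_{\tilde A\in[0,a_+]^{N\times N},\ \tilde h\in\mathcal H}\|\tilde A\|_0\quad\text{s.t.}\quad \tilde A_{ii}=0,\quad y_i^k=\sum_j\tilde A_{ij}\tilde h(x_i^k,x_j^k)\ \ \text{for all }i,k. \tag{3}$$

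An estimator is any rule, possibly randomized, that maps $(X,Y)$ to sets $\hat J_1,\dots,\hat J_N$. The minimax number of wrong neighborhoods is

$$\mathcal E_N(K)=\inf_{\hat J}\ \sup_{A,h}\ \mathbb E\,\#\{i:\hat J_i\ne J_i\},$$

where $A\in\mathcal A_N$, and $h\in\mathcal H$ satisfies Assumption 1. Define

$$\nu=\frac qs,\qquad K_*=d(1+\nu),\qquad p=\frac{K-d}{\nu}.$$

Note that $K-K_*$ and $p-d$ have the same sign. The number $\nu$ measures the size of $\mathcal H$.

**Lemma 1.** *For $\varepsilon\in(0,1)$ there is a family of at most $\exp(C\varepsilon^{-\nu})$ pairs $(\bar h,w)$ of continuous functions, bounded by $C$, with $w\geq0$ and $\sup_y\int_Iw(x,y)\,dx\le C\varepsilon$, such that every $h\in\mathcal H$ satisfies $|h-\bar h|\le w$ for one of the pairs.*

We call these pairs *brackets*. The lemma is proved in Appendix A.

## IV. Limits of Identifiability

Below the threshold, even long lists of candidates miss almost every true neighbor.

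**Theorem 1.** *Suppose Assumptions 2 and 3 hold, $d\le K<K_*$, and $0\le\beta<\min(1,d-p)$. Draw the graph uniformly from the simple digraphs with all in- and out-degrees $d$, and draw its weights independently and uniformly from $[a_-,a_+]$.*

*For large $N$ there is an independent random $h\in\mathcal H$, always satisfying Assumption 1 and $\|f-f_0\|_{C^s}\le C/\log N$, with the following property. Uniformly over all estimators with $|\hat J_i|\le dN^\beta$,*

$$\mathbb E\,\#\{i:\hat J_i\cap J_i\ne\emptyset\}=o(N).$$

Above the threshold, (3) succeeds on every network in $\mathcal A_N$.

**Theorem 2.** *Let $A\in\mathcal A_N$ and $h\in\mathcal H$. Suppose Assumptions 1 and 3 hold and $K>K_*$. With probability at least $1-\exp(-N^{(d+1)/(p+1)})$, every minimizer of (3) has the correct support in all but $CN^{(d+1)/(p+1)}$ rows.*

The third theorem includes the critical case.

**Theorem 3.** *Under Assumptions 2 and 3, if $K\ge K_*$ then $\mathcal E_N(K)\ge cN^{d/p}$ for large $N$.*

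**Corollary 1.** *Under Assumptions 2 and 3, $\mathcal E_N(K)=o(N)$ if and only if $K>K_*$. If $K<K_*$, then $\mathcal E_N(K)=(1-o(1))N$.*

The model of [1] allows each node its own parameters. That freedom cannot be made nonparametric.

**Corollary 2.** *Under Assumptions 2 and 3, suppose each row may use its own $h_i\in\mathcal H$ satisfying Assumption 1. Then the conclusion of Theorem 1 holds for every fixed $K$ and every $\beta<1$.*

| Knowledge of the dynamics | Least $K$ giving $o(N)$ errors |
|---|---|
| Shared parametric template (Remark 1) | at most $d+1$ |
| $s$-smooth gene or opinion law | $\lfloor d+d/s\rfloor+1$ |
| Non-increasing opinion modulation | $2d+1$ |
| $s$-smooth general pairwise law | $\lfloor d+2d/s\rfloor+1$ |
| A separate $s$-smooth law at each node | unbounded |

Above the threshold, the fitted model also predicts new experiments.

**Proposition 1.** *In Theorem 2, suppose all $z_i^k$ are i.i.d., and let $k=0$ index one further independent experiment. Then, uniformly over the minimizers $(\hat A,\hat h)$ of (3),*

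$$\frac1N\sum_i\Big|y_i^0-\sum_j\hat A_{ij}\hat h(x_i^0,x_j^0)\Big|\to0\quad\text{in probability.}$$

This is proved in Appendix E.

**Roadmap of Analysis.** The following count guides the proofs. The arguments at which $f$ is evaluated are about $N^{-1/q}$ apart, so each value can move independently by about $\varepsilon=N^{-s/q}$. A candidate neighborhood has $d$ free weights and must satisfy $K$ equations. It therefore fits within $\varepsilon$ with probability about $\varepsilon^{K-d}=N^{-p}$. There are about $N^d$ candidates, which places the transition at $p=d$.

The difficulty is that the states depend on one another and on both unknowns. Step 1 replaces their law by Lebesgue measure at a cost of $C^N$. Step 2 constructs the random dynamics and bounds the likelihood. Step 3 obtains estimates strong enough to absorb that cost.

**Remark 1.** *Theorem 2 uses the class only through Lemma 1. A shared template that is Lipschitz in a bounded finite-dimensional parameter satisfies that lemma for every $\nu>0$, so $K=d+1$ suffices for it.*

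**Remark 2.** *Theorems 1 and 2 use the inputs only through the unconditional density bound in Lemma 2. By the chain rule, they also hold for adaptive experiments whose inputs, given the past, are independent across nodes with bounded densities. They do not cover gene knockouts or perturbations of vanishing amplitude.*

### A. Step 1: Reduction to Volume Estimates

Throughout this step $A\in\mathcal A_N$, and Assumptions 1 and 3 hold.

**Lemma 2.** *For every $T\subseteq[N]$, conditionally on $(\boldsymbol z_l)_{l\notin T}$, the vector $(\boldsymbol x_i)_{i\in T}$ has density at most $(2^KC_0)^{|T|}$.*

We combine this with a consequence of item 1 of Assumption 1. For $a\ge a_-$ and any $x,u,\tau$,

$$\operatorname{length}\{y\in I:|a\,h(x,y)-u|\le\tau\}\le\frac{2\tau}{\lambda a_-}. \tag{4}$$

The lower bounds use functions of the form

$$h(x,y)=h_0(x,y)+\omega(x,y)\,g(\pi(x,y)), \tag{5}$$

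with the following choices:

- In class (a), $\pi=y$ and $\omega=1$.
- In classes (b) and (b′), $\pi=|y-x|$ and $\omega=(y-x)|y-x|$, so that $f(t)=f_0(t)+tg(t)$.
- In class (c), $\pi=(x,y)$ and $\omega=1$.

Since $s\ge1$, the norm $\|g\|_{C^s}$ controls the sup norm and the Lipschitz constant of $g$. Assumption 2 therefore gives $r>0$ such that (5) lies in $\mathcal H$ and satisfies Assumption 1 whenever $\|g\|_{C^s}\le r$.

An edge $j\to i$ evaluates $g$ at the $K$ *sample points* $\pi(x_i^k,x_j^k)$. In class (a), all edges leaving $j$ share these points, and we count them once. A sample point is *simple* if the class is (a) or the reverse of its edge is absent. It is *$M$-isolated* if every other sample point is at distance more than $2/M$. When $|J_i|=d\le K$, define the $d\times d$ matrix

$$H_i=[h_0(x_i^k,x_j^k)]_{k\in[d],\,j\in J_i}.$$

**Lemma 3.** *A simple sample point fails to be $M$-isolated with probability at most $C(\|A\|_0M^{-q}+M^{-1})$. Moreover, $\mathbb E\log^-|\omega(x_i^k,x_j^k)|\le C$ for $i\neq j$, and $\mathbb E\log^-|\det H_i|\le C$.*

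Both lemmas are proved in Appendix B.

### B. Step 2: Unknown Dynamics as Noise

Fix a smooth $\psi:\mathbb R^q\to[0,1]$ that is supported in $(-1,1)^q$ and equals $1$ on $[-\frac12,\frac12]^q$. Define

$$g_M(t)=\sum_{b\in\mathbb Z^q}\xi_b\,\psi(Mt-b),$$

with independent coefficients $\xi_b$ uniform on $[-1,1]$. The bumps have bounded overlap, so $\|g_M\|_\infty\le C$ and $\|g_M\|_{C^s}\le CM^s$ for $M\geq1$. Every $M$-isolated sample point has a *private bump*, which equals $1$ there and vanishes at all other sample points.

For Theorem 1 we use two independent layers:

$$g=\varepsilon_1g_{M_1}+\varepsilon_2g_{M_2},\qquad M_1=(N\log N)^{1/q},\quad M_2=N^3,\quad \varepsilon_l=\frac{M_l^{-s}}{\log N}. \tag{6}$$

The second layer serves the few points that the first fails to isolate. We have $\|g\|_{C^s}\le C/\log N$. With $\varepsilon=\varepsilon_1$,

$$N^{-p-o(1)}\le\varepsilon^{K-d}\le N^{-p}.$$

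For an arbitrary $X\in I^{NK}$, let $Y(A,\xi,X)$ be given by the right side of (2). For some constant $C_1$, its entries satisfy

$$\Big|y_i^k-\sum_{j\in J_i}A_{ij}h_0(x_i^k,x_j^k)\Big|\le C_1\varepsilon,\qquad k\in[K]. \tag{7}$$

The next proposition says that no graph can make any particular data too likely.

**Proposition 2.** *In the setting of Theorem 1, with $g$ as in (6), there is a set $\Omega$ with $\mathbb P((A,X)\in\Omega)\to1$ and the following property. For every fixed $d$-regular digraph, every fixed $X$, and every Borel set $B\subseteq\mathbb R^{NK}$,*

$$\mathbb P\big[(A,X)\in\Omega,\ Y(A,\xi,X)\in B\big]\le N^{pN+o(N)}\operatorname{vol}(B).$$

*The last probability is over the weights and $\xi$, and the $o(N)$ term is uniform.*

The proof is in Appendix C.

We also need to count the graphs compatible with the data. Given $X$, let $\mathcal L_i(\boldsymbol y)$ be the list of $d$-sets $J\subseteq[N]\setminus\{i\}$ for which (7) holds with $J_i=J$, $\boldsymbol y_i=\boldsymbol y$, and some weights in $[a_-,a_+]$.

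**Proposition 3.** *In the same setting, fix $\eta>0$. With probability tending to one, $X$ satisfies, for all $i,j$ and $\boldsymbol y$,*

$$|\mathcal L_i(\boldsymbol y)|\le N^{\eta+d-p},\qquad \#\{J\in\mathcal L_i(\boldsymbol y):j\in J\}\le N^{\eta+\max(0,\,d-p-1)}. \tag{8}$$

The proof is in Appendix D.

### C. Step 3: Proofs of the Theorems

In the lower bounds we may take the estimator to be deterministic, by conditioning on its random seed.

**Proof of Theorem 1.** Fix $\delta>0$. Put $\gamma=\min(1,d-p)-\beta>0$ and $\eta=\gamma\delta/2$. Call row $i$ a *hit* if $\hat J_i\cap J_i\ne\emptyset$.

For given $(X,Y)$, let $n(X,Y)$ count the graphs that have $J_i\in\mathcal L_i(\boldsymbol y_i)$ for all $i$ and at least $\delta N$ hits. Suppose $X$ satisfies (8). Each row then has at most $N^{\eta+d-p}$ choices. A hit row has at most

$$dN^\beta N^{\eta+\max(0,d-p-1)}=dN^{\eta+d-p-\gamma}$$

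choices. Summing over the sets of hit rows gives

$$n(X,Y)\le(2d)^NN^{(\eta+d-p-\gamma\delta)N}. \tag{9}$$

Also, $n(X,Y)=0$ unless $Y$ lies in a fixed cube of volume $C^N$.

The number of simple $d$-regular digraphs is $(c_d+o(1))(dN)!/(d!)^{2N}$ with $c_d>0$ [15]. Each graph thus has prior probability $N^{-dN+o(N)}$.

Let $F$ be the event that $(A,X)\in\Omega$, that (8) holds, and that there are at least $\delta N$ hits. Given $(A,\xi)$, Lemma 2 bounds the density of $X$ by $C^N$. After applying this bound, we can fix $X$ and the graph and integrate over the weights and $\xi$ under their prior laws. By (7), Proposition 2 and (9),

$$\mathbb P(F)\le C^NN^{-dN+pN+o(N)}\int_{X\text{ satisfies (8)}}\int n(X,Y)\,dY\,dX\le N^{-\gamma\delta N/2+o(N)}.$$

By Propositions 2 and 3, the probability of at least $\delta N$ hits therefore tends to zero, uniformly over estimators. Since $\delta$ was arbitrary, the theorem follows. ∎

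**Proof of Theorem 2.** Let $m=\lceil C_2N^{(d+1)/(p+1)}\rceil$, with $C_2\geq1$ chosen below, and let $\varepsilon=m^{-1/\nu}$.

Consider a feasible pair $(\tilde A,\tilde h)$ with row supports $\tilde J_i$. Call row $i$ *deficient* if $|\tilde J_i|\le d$ and $J_i\not\subseteq\tilde J_i$. For each deficient row, choose $j_i\in J_i\setminus\tilde J_i$ and put $V_i=\{i\}\cup J_i\cup\tilde J_i$.

A node belongs to at most $D+1$ of the pairs $\{i,j_i\}$. Hence each $V_i$ meets at most $\Delta=(2d+1)(D+1)$ of them. Join two deficient rows if the pair of one meets the set $V$ of the other. This graph has average degree at most $2\Delta$. If there are at least $(2\Delta+1)m$ deficient rows, Turán's theorem gives an independent set $T$ of size $m$.

Take a bracket $(\bar h,w)$ for $\tilde h$, and round each $\tilde A_{ij}$ down to $b_{ij}\in\varepsilon\mathbb Z$. Feasibility implies, for $i\in T$ and $k\in[K]$,

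$$\Big|\sum_{j\in J_i}A_{ij}h(x_i^k,x_j^k)-\sum_{j\in\tilde J_i}b_{ij}\bar h(x_i^k,x_j^k)\Big|\le C\varepsilon+a_+\sum_{j\in\tilde J_i}w(x_i^k,x_j^k). \tag{10}$$

Fix the bracket, the set $T$, and all $\tilde J_i,j_i,b_{ij}$ with $i\in T$. The inequalities (10) involve at most $(2d+1)m$ nodes. By the choice of $T$, the variables $x_i^k$ and $x_{j_i}^k$ occur only in inequality $(i,k)$. Within it, $x_{j_i}^k$ occurs only in the true term $A_{ij_i}h(x_i^k,x_{j_i}^k)$.

Integrate over $x_{j_i}^k$ using (4), and then over $x_i^k$ using Lemma 1. Each inequality contributes a factor $C\varepsilon$. By Lemma 2, (10) has probability at most $(C\varepsilon^K)^m$.

A union bound over the fixed choices gives

$$\exp(C\varepsilon^{-\nu})\Big(\frac{eN}m\Big)^m(CN^d\varepsilon^{-d})^m(C\varepsilon^K)^m\le\big(CN^{d+1}m^{-p-1}\big)^m\le e^{-m}$$

when $C_2$ is large. Outside this event, every feasible pair has fewer than $(2\Delta+1)m$ deficient rows.

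Finally, a minimizer has $\|\hat A\|_0\le\|A\|_0$. A deficient row saves at most $d$ non-zeros, and every other wrong row uses at least one extra non-zero. So there are $O(m)$ wrong rows, and together they contain $O(m)$ non-zeros of $\hat A$. ∎

**Proof of Theorem 3.** Let $n=\lfloor c_0N^{d/p}\rfloor$, where $c_0\le1/(2d+2)$ is chosen last. Give nodes $1,\dots,n$ uniformly random disjoint $d$-sets of in-neighbors among the other nodes, with independent uniform weights. All other rows are zero, so the graph is a union of stars and isolated nodes.

In (5), take $g=\varepsilon g_M$ with $M=(Ln)^{1/q}$ and $\varepsilon=c_1M^{-s}$. Choose $c_1$ so that $\|g\|_{C^s}\le r$. Then (7) holds with this $\varepsilon$.

Fix $i\le n$ and let $j=\min J_i$. Let $\Omega_i$ be the event that:

- the $K$ sample points of the edge $j\to i$ are $M$-isolated;
- $|\omega(x_i^k,x_j^k)|\ge\theta$ for all $k$;
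- $|\det H_i|\ge\theta$.

By Lemma 3 we can choose $L$ large and $\theta$ small, independently of $c_0$, so that $\mathbb P(\Omega_i)\ge3/4$.

Let $B$ be the set of bumps that are non-zero at some sample point of another row. Let $\mathcal S$ consist of the other rows of $A$, the inputs of all nodes except $i$, the set $B$, and $(\xi_b)_{b\in B}$. Node $i$ has no outgoing edges, so the other states do not depend on row $i$ or on $\boldsymbol z_i$.

Changing coefficients outside $B$ leaves the equations of the other nodes satisfied. By uniqueness, it changes neither their states nor $B$. Consequently, $\mathcal S$ determines all data except $(\boldsymbol x_i,\boldsymbol y_i)$. Moreover, given the other rows and inputs, each event $\{B=B_0\}$ depends only on $(\xi_b)_{b\in B_0}$. Given $\mathcal S$, the remaining coefficients, the weights of row $i$, and $\boldsymbol z_i$ therefore keep their independent prior laws. The set $J_i$ is independent of them and uniform over at least $cN^d$ choices.

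By Lemma 2, we may replace the conditional law of $\boldsymbol x_i$ by Lebesgue measure at the cost of a constant. Now fix $\mathcal S$, $\boldsymbol x_i$ and $J_i=J$. These determine whether $\Omega_i$ holds. Suppose it does.

The $K$ private bumps lie outside $B$. Given the weights, they make the density of $\boldsymbol y_i$ at most $(2a_-\theta\varepsilon)^{-K}$. For a given $\boldsymbol y_i$, the weights allowed by (7) have volume at most $(2C_1\varepsilon)^d/\theta$. Averaged over the weights, the density of $\boldsymbol y_i$ is thus at most $C\varepsilon^{d-K}$. Integrating over a bounded cube,

$$\mathbb P(\hat J_i=J_i,\ \Omega_i\mid\mathcal S)\le CN^{-d}\varepsilon^{d-K}\iint\sum_J\mathbf 1\{\hat J_i=J\}\,d\boldsymbol y_i\,d\boldsymbol x_i\le CN^{-d}n^p\le Cc_0^p.$$

For small $c_0$ this is at most $1/4$. Each of the $n$ rows is then wrong with probability at least $1/2$. ∎

**Proof of the corollaries.** Corollary 1 combines the three theorems, with $\beta=0$ in Theorem 1. In both corollaries, the case $K<d$ reduces to $K=d$, because an estimator may ignore additional experiments.

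For Corollary 2, give each row an independent copy of (6), now with $M_1=\log N$. Lemma 2 is unchanged. A sample point needs to be isolated only from the at most $dK$ points of its own row. At scale $M$, this fails with probability at most $C/M$. In Appendix C, designate one incoming edge per row in every class, so that the Jacobian is diagonal.

Since $\varepsilon=N^{-o(1)}$, Proposition 2 holds with $p$ replaced by $0$. With that replacement, (8) is trivial. The proof of Theorem 1 now applies for every $\beta<1$. ∎

## V. Conclusions

For contracting systems under random inputs, the known dynamics assumed in [1] can be replaced by one shared nonparametric function. The threshold for the number of stationary points is then $d(1+q/s)$, and no estimator improves on it. A separate unknown function at every node rules out any bounded number of such experiments.

Three questions remain. Above the threshold, the minimax number of wrong rows lies between $cN^{d/p}$ and $CN^{(d+1)/(p+1)}$, and we have not determined its order. At $K=K_*$, our lower bound uses unions of stars and does not address random regular graphs. Finally, (3) is a combinatorial program, and we do not know whether a polynomial-time method reaches the threshold.

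## Appendix A: Proof of Lemma 1

A $C^s$ ball on a $q$-dimensional cube has an $\varepsilon$-net in the sup norm of size at most $\exp(C\varepsilon^{-q/s})$ [14]. This gives classes (a), (b) and (c), with $w\equiv C\varepsilon$.

For (b′), let $\ell=|I|$, $n=\lceil1/\varepsilon\rceil$ and $t_u=u\ell/n$. Extend $f$ by its endpoint values, and put $v_u=\lfloor nf(t_u)\rfloor/n$. This sequence is monotone, so it has at most $2^{2n+1}$ possible values.

Let $f^+$ and $f^-$ be piecewise linear with $f^+(t_u)=v_{u-1}+1/n$ and $f^-(t_u)=v_{u+1}$. Then $f^-\le f\le f^+$, and telescoping gives $\int_0^\ell(f^+-f^-)\le4\ell/n$. Take

$$\bar h=f^-(|y-x|)(y-x),\qquad w=\ell\,(f^+-f^-)(|y-x|).\qquad∎$$

## Appendix B: Proofs of Lemmas 2 and 3

Fix the inputs outside $T$ and consider one experiment. For any $x_T\in I^T$, the equations of the nodes outside $T$ have a unique solution $x_{T^c}$. The differences between two such solutions satisfy

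$$\|\delta x_{T^c}\|\le\kappa\max(\|\delta x_T\|,\|\delta x_{T^c}\|),$$

so $\|\delta x_{T^c}\|\le\|\delta x_T\|$. By (2), $z_T$ is therefore a $2$-Lipschitz function of $x_T$.

Over all experiments, this gives a $2$-Lipschitz map $\Phi:I^{K|T|}\to\mathbb R^{K|T|}$ from states to inputs. It increases volume by at most $2^{K|T|}$. The states can lie in a set $B$ only if the inputs lie in $\Phi(B)$, which has probability at most $(2^KC_0)^{|T|}\operatorname{vol}(B)$. This proves Lemma 2.

Let $t$ be a simple sample point and $t'$ another sample point. Some state variable enters $t$ but not $t'$. Integrating over it and using Lemma 2 gives $\mathbb P(\|t-t'\|\le2/M)\le C/M$. If the two points involve no common node, we can integrate over $q$ such variables and obtain $C/M^q$. Only $O(1)$ sample points share a node with $t$, so a union bound gives the first claim of Lemma 3.

The function $\log^-|\omega|$ is integrable on $I^2$, which gives the second claim. For the third, fix $\boldsymbol x_i$ and substitute $h_0(x_i^k,x_j^k)$ for each $x_j^k$. By (4), this costs a constant factor. The claim follows because $\log^-|\det|$ is integrable over bounded sets of $d\times d$ matrices. ∎

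## Appendix C: Proof of Proposition 2

In the directed configuration model, a given node lies on two 2-cycles with probability $O(N^{-2})$. That model is simple with probability bounded away from zero [15]. Since $d\ge2$, with probability tending to one every node of our graph has an incoming edge whose reverse is absent.

We designate $NK$ simple sample points. In class (a), take all the $x_j^k$. In the other classes, take in each row the first incoming edge whose reverse is absent, and designate its $K$ points. By Lemma 3, all designated points are $M_2$-isolated with probability $1-O(1/N)$. The number $u$ of them that are not $M_1$-isolated has mean $O(N/\log N)$.

Next we show that $\mathbb E\log^-|\det A|\le CN$. By Hall's theorem, the support of $A$ contains a permutation matrix. The determinant is affine in each of the $N$ corresponding weights, and their product has coefficient $\pm1$. For $a$ uniform on $[a_-,a_+]$ and any real $\alpha,\alpha'$,

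$$\mathbb E\log|\alpha a+\alpha'|\ge\log|\alpha|-C.$$

Applying this to the $N$ weights in turn gives $\mathbb E\log|\det A|\ge-CN$. The claim follows because $|\det A|\le(da_+)^N$.

Together with Lemma 3, this shows that

$$\Gamma=u\log N+\log^-|\det A|+\sum_i\log^-|\det H_i|+\sum_{i,k}\sum_{j\in J_i}\log^-|\omega(x_i^k,x_j^k)|$$

has mean $O(N)$. Let $\Omega$ be the set of $(A,X)$ for which the designated points exist, all are $M_2$-isolated, and $\Gamma\le N\sqrt{\log N}$. By Markov's inequality, its probability tends to one.

Fix $(A,X)\in\Omega$. Assign to each designated point a private bump, from the first layer if the point is $M_1$-isolated and from the second otherwise. Condition on all other coefficients. Then $Y$ is an affine function of the $NK$ assigned coefficients.

Its Jacobian is the product of two factors. The first is $\varepsilon_1^{NK-u}\varepsilon_2^u$. The second is $(\det A)^K$ in class (a). In the other classes it is $\prod A_{ij}\omega(x_i^k,x_j^k)$, taken over the designated points. The bound on $\Gamma$ shows that $Y$ has density at most $\varepsilon^{-NK}N^{o(N)}$. This density vanishes unless (7) holds.

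Now fix the graph, $X$ and $Y$. The first $d$ inequalities in (7) confine the weights of row $i$ to a set of volume $(2C_1\varepsilon)^d/|\det H_i|$. The weights that satisfy both (7) and $(A,X)\in\Omega$ therefore have prior probability at most $\varepsilon^{dN}N^{o(N)}$. Averaging the density over the weights gives

$$\varepsilon^{-(K-d)N}N^{o(N)}=N^{pN+o(N)}.\qquad∎$$

## Appendix D: Proof of Proposition 3

Fix $(A,h)$. The lists are empty unless $\boldsymbol y$ lies in a fixed cube. After increasing $C_1$ by one, it suffices to treat $\boldsymbol y\in\varepsilon\mathbb Z^K$. This leaves polynomially many triples $(i,j,\boldsymbol y)$.

Let $J_0$ be $\emptyset$ or $\{j\}$, and put $t=|J_0|$. Let $W$ count the members of $\mathcal L_i(\boldsymbol y)$ that contain $J_0$.

Consider a $d$-set $J$ and a node $l\in J$, and fix all states except $\boldsymbol x_l$. Rounding the weights leaves $O(\varepsilon^{-d})$ possibilities. For each, (4) applied to $h_0$ confines $\boldsymbol x_l$ to volume $O(\varepsilon^K)$. So the condition $J\in\mathcal L_i(\boldsymbol y)$ confines $\boldsymbol x_l$ to volume at most $CN^{-p}$.

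For a fixed integer $n$, expand $W^n$ as a sum over sequences of $n$ sets containing $J_0$. Call a set *new* if it contains a node outside $J_0$ and outside all earlier sets. There are at most $C_nN^{(d-t)v}$ sequences with $v$ new sets.

For each sequence, discard the constraints of the sets that are not new. Then integrate over one new node of each new set, in reverse order. By Lemma 2, the sequence contributes at most $C_nN^{-pv}$. Hence

$$\mathbb EW^n\le C_nN^{n\max(0,\,d-t-p)}.$$

By Markov's inequality, the corresponding bound in (8) fails with probability at most $C_nN^{-\eta n}$. Taking $n$ large completes the union bound. ∎

## Appendix E: Proof of Proposition 1

We first record a law of large numbers. Let $\phi_i$ be functions of the states of $\{i\}\cup J_i$ in experiments $0,\dots,K$, with a common bound and a common modulus of continuity. Iterating the contraction $n$ times approximates each state within $\kappa^n|I|$ by a function of the inputs at graph distance at most $n$. Degrees are bounded, so each resulting approximation of $\phi_i$ is independent of all but $O_n(1)$ others. Letting $N\to\infty$ and then $n\to\infty$ gives $\operatorname{Var}(N^{-1}\sum_i\phi_i)\to0$.

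Fix $\tau\in(0,1)$ and take the finitely many brackets at scale $\tau^3$. For each bracket and each row with $J_i\ne\emptyset$, define

$$r_i^k(b)=\Big|y_i^k-\sum_{j\in J_i}b_j\bar h(x_i^k,x_j^k)\Big|,\qquad W_i=\sum_{k=0}^K\sum_{j\in J_i}w(x_i^k,x_j^k),$$

$$T_i(S)=\min_{b\in[0,a_+]^{J_i}}\max_{k\in S}r_i^k(b).$$

Let $U_i$ be the minimum of $\max_{k\in[d]}r_i^k(b)$ over those $b\in[-2a_+,2a_+]^{J_i}$ that have a zero coordinate.

Lemmas 1 and 2 give $\mathbb EW_i\le C\tau^3$. Also $\mathbb P(U_i\le2\tau)\le C\tau^{-(d-1)}\tau^d=C\tau$. To see this, round $b$ to a grid of mesh $\tau$ and apply (4) to the node with zero coefficient.

Apply the law of large numbers, for all brackets at once, to $W_i$, to $T_i(S)$, and to a continuous cutoff of $U_i$ between $\tau$ and $2\tau$. The statements below then hold with probability tending to one.

Consider a bracket containing $\hat h$. A row $\hat a$ of $\hat A$ with the correct support has $r_i^k(\hat a)\le a_+W_i$ for $k\in[K]$. Since $K\ge d+1$, Theorem 2 gives

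$$N^{-1}\sum_iT_i([d+1])\le C\tau^3+o(1).$$

The experiments are exchangeable, so $T_i(\{0,\dots,d\})$ has the same mean as $T_i([d+1])$. Its average therefore obeys the same bound. Hence all but $(C\tau+o(1))N$ of the rows with $J_i\neq\emptyset$ have the correct support and satisfy

$$W_i\le\tau^2,\qquad T_i(\{0,\dots,d\})\le\tau^2,\qquad U_i>\tau.$$

For such a row, let $b$ attain $T_i(\{0,\dots,d\})$ and put $v=\hat a-b$. If $v\ne0$, choose $j$ with $|v_j|=\|v\|$. The vector $\hat a-(\hat a_j/v_j)v$ is admissible in the definition of $U_i$, and its residuals for $k\in[d]$ are at most $C\tau^2/\|v\|$. Thus $\|v\|\le C\tau$. The prediction error of this row is at most

$$a_+W_i+r_i^0(b)+C\|v\|\le C\tau.$$

Every other row with the correct support has bounded error, and zero error if $J_i=\emptyset$. By the proof of Theorem 2, the rows with wrong support contribute $o(N)$ in total. The average error is therefore at most $C\tau+o(1)$, and $\tau$ was arbitrary. ∎
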